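# Optimal Fair Differential Privacy for Histogram Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private mechanism is *fair* if it reports the true answer with the same probability on every input. Cormode, Kulkarni and Srivastava built an optimal fair mechanism for a single count by filling every column of its matrix with a rearrangement of one list of numbers. We ask whether this is possible for histograms, and show that it always is. For every group size, number of cells and privacy level $(\epsilon,\delta)$, we determine exactly the largest probability with which a private algorithm can guarantee to release the true histogram, and attain it with a fair mechanism. The exact value was previously known for two cells. The construction extends to capped histograms, to privacy measured in any permutation-invariant norm, and to hereditary classes of graphs. It also decides exactly which Schur-concave targets for the probability of a true answer can be met. The rearrangements come from Gaussian elimination on matrices that satisfy the Yang–Baxter equation.

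## I. Introduction

Differential privacy limits how often a mechanism can tell the truth. When its output must be a legal answer to the query, the limit is felt unevenly. An answer at the edge of the range has few neighbors and is easy to report correctly, while an answer in the middle has many.

In this paper we study histograms. Each of $n$ individuals belongs to one of $k$ cells, and a trusted aggregator must release $k$ nonnegative integers that sum to $n$. A count query is the case $k=2$. We write the privacy parameter as $\alpha=e^{-\epsilon}$.

**Fair mechanisms for counts [1].** Cormode, Kulkarni and Srivastava call a mechanism fair if its probability $y$ of reporting the truth does not depend on the input. On the middle input, privacy forces an output at distance $r$ to have probability at least $y\alpha^r$, and this bounds $y$. They meet the bound by placing the same terms $y\alpha^r$ in every other column of the matrix. The terms are arranged so that exponents in adjacent columns differ by at most one.

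It is natural to ask whether this arrangement is an accident of the line. On a tree with nine vertices the corresponding bound cannot be attained (Example 1). For histograms with $k\ge3$ there is a further difficulty: the graph of neighboring inputs has cycles, so arrangements built along different routes must agree where the routes meet.

| output \ input | 110 | 101 | 011 | 200 | 020 | 002 |
|---|---|---|---|---|---|---|
| **110** | 0 | 1 | 1 | 1 | 1 | 1 |
| **101** | 1 | 0 | 1 | 1 | 1 | 1 |
| **011** | 1 | 1 | 0 | 1 | 1 | 1 |
| **200** | 1 | 1 | 2 | 0 | 2 | 2 |
| **020** | 1 | 2 | 1 | 2 | 0 | 1 |
| **002** | 2 | 1 | 1 | 1 | 1 | 0 |

*Fig. 1. Our mechanism for $n=2$, $k=3$. An entry $r$ stands for probability $\alpha^r/(1+4\alpha+\alpha^2)$.*

We prove that for histograms an arrangement nevertheless always exists. Figure 1 shows a small case. Our main findings are as follows.

**• The exact optimum.** Let $c$ be a most evenly spread histogram, and let $Z=\sum_z\alpha^{\|z-c\|_1/2}$, summed over all histograms $z$. The largest probability of releasing the true histogram that an $(\epsilon,\delta)$-private algorithm can guarantee on all inputs is
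$$\delta+\frac{1-\delta}{Z},$$
and a fair mechanism attains it (Theorem 3). The case $k=2$ is due to [1] for $\delta=0$, and to Rassouli and Varasteh [2] in general.

**• One arrangement for all privacy levels.** The table of exponents does not depend on $\alpha$. Such a table exists for every permutation-invariant norm and every symmetric set of histograms that is closed under evening out two cells (Theorem 2). One also exists for every hereditary family of sets (Theorem 1).

**• One inequality decides feasibility.** Suppose we ask for a true answer with probability $p(x)$ on input $x$, where $p$ is Schur-concave. Then the packing inequality at $c$ is the only obstruction (Theorem 4).

These results concern the probability of an exactly correct answer, the $\mathbb L_0$ objective of [1]. Our mechanism has the honesty properties of [1] and can be made symmetric, but it need not have the monotonicity properties.

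**Outline.** Section II gives the model and reviews prior work. Section III proves the upper bound. Section IV constructs the mechanisms, proves them optimal and compares them with standard ones. One combinatorial proof is deferred to the Appendix.

## II. Preliminaries

### A. Model and Definitions

Fix $n\ge1$, $k\ge2$, $\alpha\in(0,1)$ and $\delta\in[0,1)$. Let
$$L=\Big\{x\in\mathbb Z^k:\sum_jx_j=n\Big\},\qquad H=\{x\in L:x\ge0\}.$$
The elements of $H$ are the histograms. When one individual changes cell, one unit moves between two coordinates. The resulting graph distance, on $H$ or on $L$, is the *standard distance* $d(x,z)=\frac12\|x-z\|_1$. We use it unless we say otherwise.

The *center* $c$ is the unique point of $L$ with $c_1\ge\dots\ge c_k\ge c_1-1$.

**Definition 1 (Private Mechanisms).** Let $(X,d)$ be a metric space of inputs, and $K\subseteq X$ a finite set of outputs. A mechanism is a matrix of probabilities $\Pr[z|x]$, for $z\in K$ and $x\in X$, whose columns sum to one. It is *$\alpha$-private* if
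$$\Pr[z|x']\ge\alpha^{d(x,x')}\Pr[z|x]\quad\text{for all }z,x,x'.$$
When $d$ is a graph distance, it is *$(\alpha,\delta)$-private* if $\Pr[S|x']\ge\alpha(\Pr[S|x]-\delta)$ for all neighbors $x,x'$ and all sets $S$ of outputs.

On graphs these are $\epsilon$- and $(\epsilon,\delta)$-differential privacy [3]. The version for general metrics follows [4].

**Definition 2 (Accuracy and Fairness).** The *accuracy* of a mechanism is $\min_{x\in K}\Pr[x|x]$. The mechanism is *fair* if $\Pr[x|x]$ is the same for all $x\in K$.

**Definition 3 (Transfer-Closed Sets).** A nonempty finite set $K\subset L$ is *transfer-closed* if it is closed under permuting coordinates, and under moving one unit from a coordinate to a strictly smaller one. A function $p$ on $H$ is *Schur-concave* if each nonempty set $\{x:p(x)\ge\tau\}$ is transfer-closed.

Examples of transfer-closed sets are $H$ and the histograms whose cells all lie between two given bounds. For a finite set $K$ with a distinguished point $c$, we write
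$$Z_K(\alpha)=\sum_{z\in K}\alpha^{d(z,c)}.$$

### B. Prior Work and Existing Mechanisms

**Counts.** Optimal mechanisms for one count can be obtained by post-processing geometric noise, both for Bayesian [5] and for minimax [6] objectives. Brenner and Nissim [7] showed that histograms have no such universally optimal mechanism.

The closest works to ours are [1] and [2]. The latter finds the optimal accuracy for a count under $(\epsilon,\delta)$-privacy, by wrapping the range into a cycle and mixing with the identity. Our treatment of $\delta$ follows [2], with their path replaced by a tree.

**Symmetric domains.** If $\sum_z\alpha^{d(z,x)}$ does not depend on $x$, then normalizing $\alpha^{d(z,x)}$ gives an optimal fair mechanism. Results of this kind appear in [8] for highly symmetric graphs, and related conditions are studied in [9], [10]. This covers $n=1$, where the answer is randomized response. For $n\ge2$ the histogram graph is not even regular. We know of no earlier exact solution for general $n$ and $k$.

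**General methods.** Packing arguments [11] give upper bounds on accuracy, and the Exponential Mechanism [12] gives lower bounds. The two differ by a constant factor in $\epsilon$; see [13] for general metric spaces. Section IV-E shows that for histograms such a factor can change the accuracy by a factor exponential in $n$.

**Algebraic tools.** The operators $U_i$ and their Yang–Baxter equation in Section IV-C come from the nil-Coxeter algebra of Fomin and Stanley [14]. The products $Y(w,t)$ and their triangularity appear in Billey's formula for Kostant polynomials [15]. Our partial order is the Bruhat order, in its description by core partitions [16]. Replacing a subspace by its leading indices is the device behind algebraic shifting [17]. What is new here is the use of these tools to build mechanisms. We prove what we need from them, apart from standard facts on reflection groups and majorization.

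## III. Limits on Accuracy

Every $\alpha$-private mechanism satisfies the packing inequality
$$\sum_{z\in K}\alpha^{d(z,c)}\Pr[z|z]\le\sum_{z\in K}\Pr[z|c]\le1.\tag{1}$$
So its accuracy is at most $1/Z_K(\alpha)$. On graphs this extends to $\delta>0$.

**Lemma 1.** *Let $K$ be a finite set of vertices of a graph, and let $c\in K$. Suppose every other $z\in K$ has a neighbor in $K$ that is closer to $c$. Then every $(\alpha,\delta)$-private mechanism, even one with outputs outside $K$, satisfies*
$$\sum_{z\in K}\alpha^{d(z,c)}\big(\Pr[z|z]-\delta\big)\le1-\delta.$$

*Proof.* Choose such a neighbor as the parent of each $z\ne c$. This gives a tree on $K$ in which $z$ has depth $d(z,c)$. Let $T_v$ be the subtree rooted at $v$, and put $q_v=\Pr[T_v|v]-\delta$. Summing over the children $u$ of $v$,
$$q_v=\Pr[v|v]-\delta+\sum_u\Pr[T_u|v]\ \ge\ \Pr[v|v]-\delta+\alpha\sum_uq_u.$$
Expand this inequality from the root, and use $q_c\le1-\delta$. ∎

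The lemma applies to every transfer-closed $K$. If $z\in K$ differs from $c$, pick $i,j$ with $z_i>c_i$ and $z_j<c_j$. Then $z_i\ge c_i+1\ge c_j>z_j$. So moving a unit from $i$ to $j$ stays in $K$ and brings $z$ closer to $c$. In particular $c\in K$.

The bound also holds for algorithms that see the individual records. Fix a database with histogram $c$, and obtain a database for each vertex of the tree by changing one record in that of its parent. The proof uses privacy only along these edges.

Packing bounds are not attainable in general, whichever point is taken as the center.

**Example 1.** Join two hubs to a middle vertex $m$, attach three leaves to each hub, and let $\alpha=\frac12$, $\delta=0$. The sum $\sum_z\alpha^{d(z,x)}$ is $29/8$ at a hub, $28/8$ at $m$ and $41/16$ at a leaf. The best packing bound is thus $y=8/29$.

Accuracy $y$ would force $\Pr[z|h]=y\alpha^{d(z,h)}$ at both hubs $h$. For each $z$, some hub has $d(z,h)=d(z,m)+1$, so privacy gives $\Pr[z|m]\le y\alpha^{d(z,m)}$. The column of $m$ would then sum to at most $28/29$.

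## IV. Fair Mechanism Design

### A. Exponent Tables

We first isolate the feature of the mechanism of [1] that we wish to keep.

**Definition 4 (Exponent Table).** Let $(X,d)$ be a metric space, $K\subseteq X$ finite, and $c\in K$. An *exponent table* is a function $D:K\times X\to[0,\infty)$ such that:

- **(T1)** $D(x,x)=0$ for all $x\in K$;
- **(T2)** $|D(z,x)-D(z,x')|\le d(x,x')$ for all $z,x,x'$;
- **(T3)** for every $x\in X$, the list $(D(z,x))_{z\in K}$ is a rearrangement of $(d(z,c))_{z\in K}$.

The table defines the mechanism $\mathsf{FM}_K$ by $\Pr[z|x]=\alpha^{D(z,x)}/Z_K(\alpha)$.

**Lemma 2.** *$\mathsf{FM}_K$ is fair and $\alpha$-private, and its accuracy $1/Z_K(\alpha)$ is the largest possible. In the setting of Lemma 1, with inputs in $K$, the optimal $(\alpha,\delta)$-private accuracy is $\delta+(1-\delta)/Z_K(\alpha)$, and a fair mechanism attains it.*

*Proof.* Columns sum to one by (T3), privacy is (T2), and fairness is (T1). Optimality follows from (1).

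For the second claim, release the input with probability $\delta$, and otherwise run $\mathsf{FM}_K$. The first branch adds at most $\delta$ to the probability of any event, so the mixture is $(\alpha,\delta)$-private. It is fair and meets the bound of Lemma 1. ∎

To find a table we must choose, for each $x$ and $r$, the set of outputs with exponent at most $r$. These sets have prescribed sizes and must obey many inclusions. We will choose subspaces instead, since an invertible matrix preserves dimension automatically.

Let $\mathbb R^K$ have basis $(e_z)_{z\in K}$, and for real $r\ge0$ put
$$F_r=\operatorname{span}\{e_z:z\in K,\ d(z,c)\le r\}.$$
Given a linear order on $K$, the *leading index* of a nonzero vector is the largest $z$ at which it is nonzero.

**Lemma 3.** *Suppose there are a linear order on $K$ and invertible matrices $Y_x$ on $\mathbb R^K$, one for each $x\in X$, such that*

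*(a) $Y_xe_c$ has leading index $x$ whenever $x\in K$;*

*(b) $Y_{x'}^{-1}Y_xF_r\subseteq F_{r+d(x,x')}$ for all $x,x'$ and $r\ge0$.*

*Then an exponent table exists.*

*Proof.* For a subspace $V$, let $\operatorname{lead}(V)$ be the set of leading indices of its nonzero vectors. An echelon basis shows that $|\operatorname{lead}(V)|=\dim V$. Also $V\subseteq V'$ implies $\operatorname{lead}(V)\subseteq\operatorname{lead}(V')$. Define
$$D(z,x)=\min\{r\ge0:z\in\operatorname{lead}(Y_xF_r)\}.\tag{2}$$
The minimum exists, because $F_r$ is a right-continuous step function of $r$ that ends at $\mathbb R^K$.

Since $F_0$ is spanned by $e_c$, (a) gives (T1). By (b) we have $Y_xF_r\subseteq Y_{x'}F_{r+d(x,x')}$, so $D(z,x')\le D(z,x)+d(x,x')$. Exchanging $x$ and $x'$ gives (T2). Finally, for every $r$,
$$\#\{z:D(z,x)\le r\}=\dim Y_xF_r=\dim F_r=\#\{z:d(z,c)\le r\},$$
which is (T3). ∎

### B. Hereditary Families

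The method is simplest when individuals act on separate coordinates. A nonempty family $K$ of subsets of a finite set is *hereditary* if it is closed under taking subsets. We use the Hamming distance, with $X=K$ and $c=\emptyset$. Examples are the forests, the planar graphs, or the graphs of bounded degree on a given vertex set, under edge privacy.

**Theorem 1.** *Every hereditary family $K$ has an exponent table. Its optimal $(\alpha,\delta)$-private accuracy is $\delta+(1-\delta)/\sum_{z\in K}\alpha^{|z|}$.*

*Proof.* Let $U_ie_z=e_{z\cup\{i\}}$ if $i\notin z$ and $z\cup\{i\}\in K$, and let $U_ie_z=0$ otherwise. These matrices commute because $K$ is hereditary. Since $U_i^2=0$, the inverse of $I+U_i$ is $I-U_i$.

Put $Y_x=\prod_{i\in x}(I+U_i)$, and order $K$ by size, breaking ties arbitrarily. Then $Y_xe_\emptyset=\sum_{z\subseteq x}e_z$ has leading index $x$. The matrix $Y_{x'}^{-1}Y_x$ is a product of $d(x,x')$ factors $I\pm U_i$, each of which maps $F_r$ into $F_{r+1}$. Now apply Lemmas 3 and 2. ∎

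### C. A Fair Mechanism for Histograms

In this subsection $d(x,z)=\|x-z\|$ may come from any norm on $\mathbb R^k$ that is invariant under permuting coordinates.

**Theorem 2.** *For every such norm and every transfer-closed $K\subset L$, there is an exponent table with center $c$ and input space $X=L$.*

We follow the plan of Theorem 1. The operators will no longer commute, and the Yang–Baxter equation takes the place of commutativity. We work on all of $L$ first and restrict to $K$ at the end.

**Reflections.** Let $A=\{t\in\mathbb R^k:\sum_jt_j=n\}$. For $1\le i<k$, let $s_i$ swap coordinates $i$ and $i+1$, and put $a_i(t)=t_i-t_{i+1}$. Also put
$$s_0t=(t_k+1,\,t_2,\dots,t_{k-1},\,t_1-1),\qquad a_0(t)=t_k+1-t_1.$$
If we extend $t$ to all integer indices by $t_{j+k}=t_j-1$, these definitions become uniform. Then $a_i(t)=t_i-t_{i+1}$, and $s_i$ swaps $t_j$ with $t_{j+1}$ for all $j\equiv i\pmod k$.

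Call $i,j$ *adjacent* if $k\ge3$ and $j\equiv i\pm1\pmod k$. Call them *distant* if $j\not\equiv i,i\pm1\pmod k$. The uniform description gives
$$a_i(s_it)=-a_i(t),\qquad a_j(s_it)=\begin{cases}a_j(t)&i,j\text{ distant},\\a_i(t)+a_j(t)&i,j\text{ adjacent}.\end{cases}\tag{3}$$

The maps $s_0,\dots,s_{k-1}$ are the reflections in the walls of the simplex $\{t\in A:a_i(t)\ge0\text{ for all }i\}$, whose only point in $L$ is $c$. They generate the affine symmetric group $W$. It preserves $L$, and it preserves $d$ because its linear parts are permutations. We use two standard facts [18, Ch. V, §3.2–3.3].

- **(W1)** The defining relations of $W$ are $s_i^2=1$, $s_is_j=s_js_i$ for distant $i,j$, and $s_is_js_i=s_js_is_j$ for adjacent $i,j$.
- **(W2)** The stabilizer of $c$ is generated by those $s_i$ with $a_i(c)=0$.

For $x\in L$ with $a_i(x)>0$, we call $x\mapsto s_ix$ an *outward move*.

**Lemma 4.** *There is a partial order $\preceq$ on $L$ with the following properties.*

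*(i) If $a_i(x)>0$, then $x\prec s_ix$.*

*(ii) If $z\preceq x$, $a_i(z)>0$ and $a_i(x)>0$, then $s_iz\preceq s_ix$.*

*(iii) If $z\preceq x$, then $d(z,c)\le d(x,c)$.*

*(iv) Every $x\in L$ is reached from $c$ by finitely many outward moves.*

The proof is in the Appendix. Using (iv), fix for each $x\in L$ an outward path from $c$ to $x$. Let $w_x\in W$ be the product of its reflections, so that $w_xc=x$.

**Operators.** On the real vector space with basis $(e_z)_{z\in L}$, define
$$U_ie_z=\begin{cases}e_{s_iz}&a_i(z)>0,\\0&\text{otherwise},\end{cases}\qquad R_i(\beta)=I+\beta U_i.$$
For $t\in A$ and a word $w$ in the letters $s_i$, define $Y(w,t)$ recursively. The empty word gives $I$, and
$$Y(s_iw,t)=R_i(a_i(t))\,Y(w,s_it).$$
By induction, any two words $v,w$ satisfy
$$Y(vw,t)=Y(v,t)\,Y(w,v^{-1}t).\tag{4}$$

**Lemma 5.** *$Y(w,t)$ depends only on $t$ and on the element of $W$ that $w$ represents.*

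*Proof.* By (4), it suffices to check the relations in (W1) at every $t$.

By (3), $U_i^2=0$. Hence $Y(s_is_i,t)=R_i(a_i(t))R_i(-a_i(t))=I$.

Now write $\beta=a_i(t)$ and $\gamma=a_j(t)$. For distant $i,j$, (3) shows that $U_i$ and $U_j$ commute. So $Y(s_is_j,t)=R_i(\beta)R_j(\gamma)=Y(s_js_i,t)$.

For adjacent $i,j$, (3) gives $a_j(s_iz)=a_i(z)+a_j(z)$ and $a_i(s_js_iz)=a_j(z)$. Thus $U_iU_jU_i$ sends $e_z$ to $e_{s_is_js_iz}$ when $a_i(z)$ and $a_j(z)$ are both positive, and to zero otherwise. This description is symmetric in $i$ and $j$, so $U_iU_jU_i=U_jU_iU_j$. The relation to be checked is the Yang–Baxter equation
$$R_i(\beta)R_j(\beta+\gamma)R_i(\gamma)=R_j(\gamma)R_i(\beta+\gamma)R_j(\beta).$$
Both sides expand to
$$I+(\beta+\gamma)\big(U_i+U_j+\beta U_iU_j+\gamma U_jU_i+\beta\gamma U_iU_jU_i\big).$$
This proves the lemma. ∎

Call $t\in A$ *generic* if no two of its coordinates differ by an integer. The group $W$ preserves this property, and it implies $a_i(t)\ne0$ for all $i$. We fix the generic point $\theta$ given by $\theta_j=\big(n+\frac{k+1}2-j\big)/k$.

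**Lemma 6.** *Let $t$ be generic, $w\in W$ and $x=wc$. Then $Y(w,t)e_c$ is a nonzero multiple of $e_x$ plus a combination of vectors $e_z$ with $z\prec x$.*

*Proof.* We use induction on the least number of outward moves from $c$ to $x$. If $x=c$, then by (W2) we can write $w$ using only letters with $a_i(c)=0$. For these $U_ie_c=0$, so $Y(w,t)e_c=e_c$.

Otherwise $x=s_ix'$, where $a_i(x')>0$ and $x'$ needs fewer moves. Put $w'=s_iw$, so that $w'c=x'$. By Lemma 5,
$$Y(w,t)e_c=(I+a_i(t)U_i)\,v,\qquad v=Y(w',s_it)e_c.$$
By induction, $v$ is supported on indices $z\preceq x'$, and has a nonzero coefficient $\lambda$ at $x'$. All these indices satisfy $z\prec x$, by Lemma 4(i). The operator $U_i$ sends each such $e_z$ either to zero or to $e_{s_iz}$ with $s_iz\preceq x$, by Lemma 4(ii). We have $s_iz=x$ only for $z=x'$. So the coefficient of $e_x$ is $a_i(t)\lambda\ne0$. ∎

The next lemma is the source of privacy. Although $Y(w,t)$ may be a very long product, it increases distance from the center by no more than the distance that $w$ moves the center. Let
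$$G_r=\operatorname{span}\{e_z:z\in L,\ d(z,c)\le r\}.$$

**Lemma 7.** *For generic $t$, all $w\in W$ and all $r\ge0$, we have $Y(w,t)\,G_r\subseteq G_{r+d(wc,c)}$.*

*Proof.* Consider the finitely many vectors $v_z=Y(w_z,w^{-1}t)e_c$ with $d(z,c)\le r$. By Lemmas 6 and 4(iii), they lie in $G_r$. They are triangular with respect to $\preceq$, with nonzero diagonal, so they form a basis of $G_r$.

By (4), $Y(w,t)v_z=Y(ww_z,t)e_c$. The same two lemmas place this vector in $G_{d(wz,c)}$. Since $w$ preserves $d$,
$$d(wz,c)\le d(wz,wc)+d(wc,c)\le r+d(wc,c).$$
So each basis vector is mapped into $G_{r+d(wc,c)}$. ∎

*Proof of Theorem 2.* We first show that an outward move never enters $K$ from outside. Equivalently, if $x\in K$ and $a_i(x)<0$, then $s_ix\in K$. For $i\ne0$ this holds because $s_i$ permutes coordinates. For $i=0$ we have $x_1\ge x_k+2$. Then $s_0x$ is obtained by moving a unit from coordinate $1$ to coordinate $k$ and then swapping the two, and both steps stay in $K$.

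Let $P$ be the projection onto $\mathbb R^K$ that deletes all coordinates outside $K$. We have just shown that every $U_i$ maps $\ker P$ into itself. So each $Y(w,t)$ induces a matrix $\overline Y(w,t)$ on $\mathbb R^K$ with
$$\overline Y(w,t)\,P=P\,Y(w,t).$$
These matrices still satisfy (4). They are invertible, since $R_i(\beta)R_i(-\beta)=I$.

Put $Y_x=\overline Y(w_x,\theta)$ for $x\in L$, and order $K$ by any linear extension of $\preceq$. We check the two conditions of Lemma 3.

For (a), let $x\in K$. Then $Y_xe_c=PY(w_x,\theta)e_c$, which has leading index $x$ by Lemma 6.

For (b), let $w=w_{x'}^{-1}w_x$, so that $d(wc,c)=d(x,x')$. By (4), $Y_{x'}^{-1}Y_x=\overline Y(w,t)$ with $t=w_{x'}^{-1}\theta$ generic. Since $F_r=PG_r$, Lemma 7 gives
$$Y_{x'}^{-1}Y_xF_r=P\,Y(w,t)\,G_r\subseteq P\,G_{r+d(x,x')}=F_{r+d(x,x')}.$$
Lemma 3 now yields the table. ∎

**Computing the table.** An outward path that ends in $K$ stays in $K$ and repeats no point. So for $x\in K$, the matrix $Y_x$ is a product of fewer than $|K|$ factors. Their parameters are multiples of $1/k$ of size $O(|K|)$. One Gaussian elimination on $Y_x$, taking its columns in order of distance from $c$, then gives column $x$ of (2). For the standard distance, the table on $K\times K$ is therefore found in time polynomial in $|K|$ and $k$, once for all $\alpha$.

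### D. Optimal Accuracy

We return to the standard distance.

**Theorem 3.** *For all $n$, $k$, $\alpha$ and $\delta$, the largest accuracy of an $(\alpha,\delta)$-private histogram mechanism is*
$$\delta+\frac{1-\delta}{\sum_{r}b_r\alpha^r},$$
*where $b_r$ is the coefficient of $u^rv^r$ in*
$$\prod_{j=1}^k\Big(\frac1{1-v}+\sum_{\ell=1}^{c_j}u^\ell\Big).$$
*It is attained by a fair mechanism, and no algorithm with access to the individual records does better.*

*Proof.* Theorem 2 and Lemma 2 give the value $\delta+(1-\delta)/Z_H(\alpha)$. The remark after Lemma 1 covers algorithms that see the records.

A histogram is obtained from $c$ by letting each cell $j$ either gain any number of units, possibly zero, or lose between $1$ and $c_j$ units. It is at distance $r$ from $c$ exactly when the total gain and the total loss both equal $r$. Hence $Z_H(\alpha)=\sum_rb_r\alpha^r$. ∎

The optimal value can thus be computed with a number of arithmetic operations polynomial in $n$ and $k$. For $k=2$ it is the value found in [1], [2]. For $k=3$ and $n=3m$, we have $b_0=1$, then $b_r=6r$ for $1\le r\le m$, and $b_r=3(2m-r+1)$ for $m<r\le2m$.

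For $n\le k$, the center has $n$ cells of size one. We reach distance $r$ by emptying $r$ of them and spreading $r$ units over the other $k-r$ cells. So
$$Z_H(\alpha)=\sum_{r=0}^n\binom nr\binom{k-1}r\alpha^r\qquad(n\le k).\tag{5}$$

Theorem 2 provides a mechanism on all inputs in $L$, including those outside $K$. This lets us mix the mechanisms of different sets $K$, and so meet targets that vary with the input.

**Theorem 4.** *Let $p:H\to[0,1]$ be Schur-concave. An $(\alpha,\delta)$-private mechanism with $\Pr[x|x]\ge p(x)$ for all $x\in H$ exists if and only if*
$$\sum_{z\in H}\alpha^{d(z,c)}\,(p(z)-\delta)_+\le1-\delta,$$
*where $(\cdot)_+$ denotes the positive part.*

*Proof.* The set $\{z:p(z)>\delta\}$ is empty or transfer-closed. Applying Lemma 1 to it shows that the condition is necessary.

For the converse, decompose into superlevel sets:
$$\frac{(p-\delta)_+}{1-\delta}=\sum_j\lambda_j\mathbf 1_{K_j},$$
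where $\lambda_j>0$ and each $K_j\subseteq H$ is transfer-closed. The condition says that $\sum_j\lambda_jZ_{K_j}(\alpha)\le1$.

Run $\mathsf{FM}_{K_j}$ with probability $\lambda_jZ_{K_j}(\alpha)$, and output $c$ with the remaining probability. This mixture is $\alpha$-private on $H$. On input $x$ it returns $x$ with probability at least $\sum_j\lambda_j\mathbf 1_{K_j}(x)$. Mixing it with the identity as in Lemma 2 gives $\Pr[x|x]\ge\delta+(p(x)-\delta)_+\ge p(x)$. ∎

Schur-concavity cannot simply be dropped, even if we impose the packing inequality at every input.

**Example 2.** Take a count with $n=2$ and $\delta=0$. Ask for $p(0)=p(2)=1/(1+\alpha^2)$ and $p(1)=0$. All three packing inequalities hold, and those at $0$ and $2$ are tight, which determines these two columns. Privacy then bounds the sum of the middle column by $2\alpha/(1+\alpha^2)<1$.

### E. Comparing Mechanisms

Here $\delta=0$, and $y=1/Z_H(\alpha)$ is the accuracy of $\mathsf{FM}_H$.

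**Structural properties.** By (T1) and (T3), every off-diagonal entry of $\mathsf{FM}_H$ is positive and at most $\alpha y$. So the mechanism has no gaps, and it is row honest, column honest and weakly honest in the sense of [1]. The released histogram is the unique maximum likelihood estimate of the input. Averaging over all relabelings of the cells makes the mechanism symmetric, and preserves privacy, fairness and these bounds.

**Additive noise.** Suppose we add to $x$ an integer vector $v$ of sum zero, drawn with probability proportional to $\alpha^{\|v\|_1/2}$. The result may have negative cells, and the normalizing constant exceeds $Z_H(\alpha)$. By (T1) and (T2), $\mathsf{FM}_H$ has $\Pr[z|x]\ge y\alpha^{d(z,x)}$. So on each input, it gives every legal histogram at least the probability that additive noise does. The two can therefore be coupled to agree whenever the noisy histogram is legal.

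**Standard mechanisms.** The usual way to release a histogram adds independent noise $j$ to each cell with probability proportional to $\alpha^{|j|/2}$, and then post-processes. The usual Exponential Mechanism samples $z\in H$ with probability proportional to $\alpha^{d(z,x)/2}$. With many cells, both lose a factor $e^{\epsilon n/2}$, while fairness itself costs nothing in the limit.

**Lemma 8.** *Fix $n$ and $\alpha$, and let $k\to\infty$. Then $y=(1+o(1))\,\alpha^{-n}/|H|$. No $\alpha$-private mechanism has an average of $\Pr[x|x]$ above $\alpha^{-n}/|H|$. The two standard mechanisms have accuracy at most $(1+o(1))\,\alpha^{-n/2}/|H|$, whatever post-processing the first one uses.*

*Proof.* The term $r=n$ dominates (5), and $|H|=Z_H(1)$. So $Z_H(\alpha)/|H|\to\alpha^n$, which is the first claim. The second follows from (1), since $d(z,c)\le n$.

On input $c$, the Exponential Mechanism is correct with probability $1/Z_H(\sqrt\alpha)$, and the same limit applies. For independent noise, every event is at most $\alpha^{-n/2}$ times as likely on input $x\in H$ as on the zero vector. Hence $\sum_{x\in H}\Pr[x|x]\le\alpha^{-n/2}$ after any post-processing. ∎

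## V. Concluding Remarks

We have shown that the rearrangement behind the fair count mechanism of [1] exists for histograms of every size and dimension. This gives the exact optimal probability of a correct release at every privacy level. For hereditary families, transfer-closed sets and Schur-concave targets, a single packing inequality is the only obstruction.

We leave two questions open. The first concerns where the wrong answers go. For $n=3$ and $k=2$, our construction returns the cyclic mechanism of [2], which on input $0$ prefers the output $3$ to the output $2$. The mechanism of [1] attains the same accuracy and is monotone. We do not know whether optimal accuracy and monotonicity along shortest paths can be combined for $k\ge3$.

The second concerns efficiency. Our running time is polynomial in the number of histograms, and so in $n$ for fixed $k$. It would be useful to sample from an optimal fair mechanism in time polynomial in both $n$ and $k$.

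## References

[1] G. Cormode, T. Kulkarni and D. Srivastava, "Constrained differential privacy for count data," arXiv:1710.00608, 2017.

[2] B. Rassouli and M. Varasteh, "Differentially private consistent release of counting queries," arXiv:2607.10952, 2026.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[4] K. Chatzikokolakis, M. Andrés, N. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *PETS*, 2013.

[5] A. Ghosh, T. Roughgarden and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

[6] M. Gupte and M. Sundararajan, "Universally optimal privacy mechanisms for minimax agents," *PODS*, 2010.

[7] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *FOCS*, 2010.

[8] M. Alvim, M. Andrés, K. Chatzikokolakis and C. Palamidessi, "On the relation between differential privacy and quantitative information flow," *ICALP*, 2011.

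[9] E. ElSalamouny, K. Chatzikokolakis and C. Palamidessi, "A differentially private mechanism of optimal utility for a region of priors," *POST*, 2013.

[10] F. Aldà and H. U. Simon, "On the optimality of the exponential mechanism," *CSCML*, 2017.

[11] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[13] M. Boedihardjo, T. Strohmer and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329, 2024.

[14] S. Fomin and R. Stanley, "Schubert polynomials and the nilCoxeter algebra," *Advances in Mathematics* 103, 1994.

[15] S. Billey, "Kostant polynomials and the cohomology ring for $G/B$," *Duke Mathematical Journal* 96, 1999.

[16] A. Lascoux, "Ordering the affine symmetric group," in *Algebraic Combinatorics and Applications*, Springer, 2001.

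[17] G. Kalai, "Algebraic shifting," in *Computational Commutative Algebra and Combinatorics*, 2002.

[18] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 4–6*, Springer, 2002.

[19] A. Marshall, I. Olkin and B. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

## Appendix

*Proof of Lemma 4.* Represent $x\in L$ by placing beads at the integer positions
$$B(x)=\{j+k\ell:\ 1\le j\le k,\ \ell\in\mathbb Z,\ \ell<x_j\}.$$
In particular, $B(c)$ is the set of all integers at most $n$. Let $N_p(x)$ be the number of beads at positions greater than $p$, which is finite. Define $z\preceq x$ to mean that $N_p(z)\le N_p(x)$ for all $p\in\mathbb Z$. These numbers determine the beads, so $\preceq$ is a partial order.

(i) Split $\mathbb Z$ into the pairs $\{p,p+1\}$ with $p=i+k\ell$. Writing $x_0=x_k+1$, position $p$ holds a bead exactly when $\ell<x_i$. Position $p+1$ holds one exactly when $\ell<x_{i+1}$. The map $s_i$ exchanges the two positions of every pair.

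Suppose $a_i(x)>0$. Then no pair has a bead only at $p+1$, and exactly $a_i(x)$ pairs have a bead only at $p$. So $s_i$ moves these beads up by one and changes nothing else. Hence $x\prec s_ix$.

(ii) After an outward move, position $p+1$ of a pair holds a bead exactly when the pair is nonempty. The pair contains $N_{p-1}(x)-N_{p+1}(x)$ beads. Therefore
$$N_p(s_ix)=\begin{cases}\min\{N_{p-1}(x),\,N_{p+1}(x)+1\}&p\equiv i\pmod k,\\N_p(x)&\text{otherwise}.\end{cases}$$
The same formula holds for $z$, and its right side is nondecreasing in all the counts. So $s_iz\preceq s_ix$.

(iii) For an integer $m$, the positions at most $n+km$ are those $j+k\ell$ with $\ell<c_j+m$. Hence $N_{n+km}(x)=\sum_j(x_j-c_j-m)_+$. So $z\preceq x$ implies
$$\sum_j(z_j-c_j-m)_+\le\sum_j(x_j-c_j-m)_+$$
for all integers $m$. Both sides are linear between consecutive integers, so the inequality holds for all real $m$.

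The vectors $z-c$ and $x-c$ have equal sums, so this is the standard criterion for $x-c$ to majorize $z-c$. Equivalently, $z-c$ is a convex combination of permutations of $x-c$ [19]. Thus $\|z-c\|\le\|x-c\|$.

(iv) If $x\ne c$, then $a_i(x)<0$ for some $i$. By (3), $x$ is obtained from $s_ix$ by an outward move, and $s_ix\prec x$ by (i). Repeating gives a strictly decreasing chain. By (iii) it stays in a finite ball, so it stops, and it can stop only at $c$. ∎

For computation, sorting by $\phi(x)=\sum_j(kx_j^2+2jx_j)$ gives a linear extension of $\preceq$. Indeed, comparing the sums of the positions in $B(x)\setminus B(z)$ and in $B(z)\setminus B(x)$ shows that $\phi(x)-\phi(z)=2\sum_p\big(N_p(x)-N_p(z)\big)$.
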